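# A short proof of Clarke stationarity for randomised Itoh–Abe methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomised Itoh–Abe methods minimise a function from its values alone, by solving a scalar dissipation equation along random directions. Riis, Ehrhardt, Quispel and Schönlieb proved that, for locally Lipschitz objectives, almost surely every accumulation point of the iterates is Clarke stationary. We give a short, self-contained proof of their theorem. It measures stationarity by the distance to the set of trial steps that fail a sufficient decrease test. This distance is continuous and is bounded by a multiple of the step length, so the theorem follows from the dissipation of energy and Tonelli's theorem. No covering of the nonstationary set and no Borel–Cantelli or martingale argument is needed. The same bound gives the deterministic and rotated versions of the theorem.

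## 1 Introduction

This note concerns a derivative-free method for the problem

$$
\min_{x\in\mathbb R^n}V(x). \tag{1.1}
$$

Throughout, $V:\mathbb R^n\to\mathbb R$ is locally Lipschitz continuous and bounded below. The main theorem of Riis, Ehrhardt, Quispel and Schönlieb [15, Theorem 3.5] states that the randomised Itoh–Abe method for (1.1) almost surely accumulates only at Clarke stationary points. Our purpose is to simplify its proof. Coercivity of $V$, a standing assumption in [15], is needed here only to describe the limit set in Corollary 3.6.

### 1.1 Itoh–Abe methods

The method comes from the discrete gradient of Itoh and Abe [10]. It takes a starting point $x^0\in\mathbb R^n$, directions $d^k$ in the unit sphere $S^{n-1}$, and time steps $\tau_k\in[\tau_{\min},\tau_{\max}]$, where $0<\tau_{\min}\le\tau_{\max}<\infty$. Put

$$
\varphi_k(t)=V(x^k+td^k)-V(x^k)+\frac{t^2}{\tau_k}.
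$$

The update is

$$
x^{k+1}=x^k+t_kd^k, \tag{1.2}
$$

where $t_k$ is any nonzero real root of $\varphi_k$, and $t_k=0$ if there is none. This is the scheme [15, (1.6)], written in the variable $t_k=-\tau_k\beta_k$.

In either case $\varphi_k(t_k)=0$, that is, $t_k^2=\tau_k\,(V(x^k)-V(x^{k+1}))$. Hence $V(x^k)$ is nonincreasing, and telescoping as in [9, 15] gives

$$
\sum_{k=0}^\infty t_k^2\le\tau_{\max}\big(V(x^0)-\inf V\big)=:C<\infty. \tag{1.3}
$$

We write $S$ for the set of accumulation points of $(x^k)_{k\in\mathbb N}$.

### 1.2 Related literature

The proof in [15] starts from an existence lemma for the update. Around each nonstationary point it then finds a ball of points, a cap of directions and a range of step lengths on which descent is uniform. It covers the nonstationary set by countably many such balls, and bounds from below the decrease obtained when an iterate in a ball meets a direction in the matching cap. Finally, it uses that infinitely many visits to a ball almost surely produce infinitely many such meetings. The visits occur at random times, so in full detail this step calls for a stopping time argument or the conditional Borel–Cantelli lemma.

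Benning, Riis and Schönlieb [3, Theorem 4.5] also argue from uniform local descent, for a deterministic Bregman variant. The closest recent result is that of Greenstein and Hallak [8, Theorem 4.1]. They obtain directional stationarity of all accumulation points for a different method, which samples step lengths as well as directions. Their proof combines uniform local descent with the conditional Borel–Cantelli lemma, applied over a countable family of neighbourhoods. An earlier almost sure theory of random search with sufficient descent is due to Wardi [17].

In direct search and line search methods, it is standard to deduce the sign of a Clarke derivative from a convergent sequence of failed trial steps; see Audet and Dennis [2] and Fasano et al. [6]. Lemma 2.3 below is that argument. Its usual application needs a convergent subsequence of iterates along which the directions are dense, as in the results for noisy objectives in [13, 16]. Our proof for random directions never has to produce such a subsequence.

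Instead we follow the pattern familiar from smooth problems [5, 11]: bound a measure of stationarity by the decrease in $V$, take expectations and sum. The measure is in the spirit of Polak's optimality functions [14] and, like Goldstein's subdifferential [7], it takes nearby points into account. The bound is analogous to the relative error condition of Attouch, Bolte and Svaiter [1].

### 1.3 Contributions

The smooth argument does not apply directly, because the step length no longer controls the derivative. For $V(x)=|x|$, every decreasing step from $x\neq0$ is shorter than $2|x|$, although $|V'(x)|=1$. We replace the derivative by a distance function $\rho$ that the step length does control. This choice, which we have not found in the literature, is the new ingredient. It removes the countable cover, the local lower bounds on the decrease and the recurrence argument. The whole proof consists of (1.3), Lemmas 2.3 and 3.1, and the calculation (3.1).

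Section 2 defines $\rho$. Section 3 proves the theorem, first for random and then for deterministic directions. Section 4 treats directions drawn in orthonormal blocks, and Section 5 concludes.

## 2 Stationarity in nonconvex optimisation

### 2.1 The Clarke subdifferential

From Clarke's theory [4] we need only the definitions.

**Definition 2.1.** The *Clarke directional derivative* and *Clarke subdifferential* of $V$ at $x$ are

$$
V^o(x;d)=\limsup_{y\to x,\ \lambda\downarrow0}\frac{V(y+\lambda d)-V(y)}{\lambda},
$$

$$
\partial V(x)=\{p\in\mathbb R^n:\langle p,d\rangle\le V^o(x;d)\text{ for all }d\in\mathbb R^n\}.
$$

The point $x$ is *Clarke stationary* if $0\in\partial V(x)$.

Since $V^o(x;\cdot)$ is positively homogeneous, $x$ is Clarke stationary exactly when $V^o(x;d)\ge0$ for all $d\in S^{n-1}$.

### 2.2 A continuous measure of stationarity

**Definition 2.2.** The set of *failed trials* is

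$$
F=\Big\{(y,e,\lambda)\in\mathbb R^n\times S^{n-1}\times(0,\infty)\;:\;V(y+\lambda e)-V(y)\ge-\frac{\lambda^2}{\tau_{\min}}\Big\}.
$$

For $x\in\mathbb R^n$ and $d\in S^{n-1}$, let

$$
\rho(x,d)=\operatorname{dist}\big((x,d,0),\,F\big),
$$

where the distance is Euclidean in $\mathbb R^{2n+1}$.

The set $F$ depends only on $V$ and $\tau_{\min}$, and not on the iterates. It is nonempty: as $V$ is bounded below, every trial fails once $\lambda$ is large. Thus $\rho$ is finite and, being a distance function, it is $1$-Lipschitz in $(x,d)$.

**Lemma 2.3.** *If $\rho(x,d)=0$, then $V^o(x;d)\ge0$.*

*Proof.* Take $(y^j,e^j,\lambda_j)\in F$ converging to $(x,d,0)$, and let $L$ be a Lipschitz constant for $V$ near $x$. For large $j$,

$$
\frac{V(y^j+\lambda_jd)-V(y^j)}{\lambda_j}
\ge\frac{V(y^j+\lambda_je^j)-V(y^j)}{\lambda_j}-L\|e^j-d\|
\ge-\frac{\lambda_j}{\tau_{\min}}-L\|e^j-d\|.
$$

The right-hand side tends to $0$. ∎

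## 3 The Itoh–Abe method for nonsmooth functions

### 3.1 Step length estimate

The following bound holds for every choice of directions, time steps and roots in (1.2).

**Lemma 3.1.** *For all $k$, we have $\rho(x^k,d^k)\le\sqrt2\,|t_k|$.*

*Proof.* Since $\tau_k\ge\tau_{\min}$, we have $(x^k,d^k,\lambda)\in F$ whenever $\lambda>0$ and $\varphi_k(\lambda)\ge0$.

If $t_k>0$, this gives $(x^k,d^k,t_k)\in F$, at distance $t_k$ from $(x^k,d^k,0)$.

If $t_k<0$, then moving by $|t_k|d^k$ leads from $x^{k+1}$ back to $x^k$, which increases $V$. So $(x^{k+1},d^k,|t_k|)\in F$, at distance $\sqrt2\,|t_k|$ from $(x^k,d^k,0)$.

If $t_k=0$, then the continuous function $\varphi_k$ has no root in $(0,\infty)$. It is positive for large arguments because $V$ is bounded below, so it is positive on all of $(0,\infty)$. Hence $(x^k,d^k,\lambda)\in F$ for every $\lambda>0$, and $\rho(x^k,d^k)=0$. ∎

### 3.2 Optimality result

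Let the directions be drawn independently from a distribution $\Xi$ on $S^{n-1}$ with *full support*, meaning that every nonempty open subset of the sphere has positive probability. This is the support hypothesis of [15], except that $\Xi$ need not have a density.

As is implicit in [15], the iterates are random variables and the method does not see future directions. Thus $\tau_k$ and $t_k$ may depend measurably on $d^0,\dots,d^k$, and on further randomness independent of the directions. We use only the consequence that $x^k$ and $d^k$ are independent for each $k$.

**Theorem 3.2** ([15, Theorem 3.5]). *Suppose that the directions in (1.2) are independent, with a common distribution $\Xi$ of full support. Then, almost surely, every point of $S$ is Clarke stationary.*

*Proof.* Tonelli's theorem and the independence of $x^k$ and $d^k$, followed by Lemma 3.1 and (1.3), give

$$
\mathbb E\int_{S^{n-1}}\sum_{k=0}^\infty\rho(x^k,u)^2\;\Xi(\mathrm du)
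=\mathbb E\sum_{k=0}^\infty\rho(x^k,d^k)^2\le2C. \tag{3.1}
$$

So the integral on the left is almost surely finite. Fix an outcome for which it is. Then the set

$$
D=\{u\in S^{n-1}:\rho(x^k,u)\to0\text{ as }k\to\infty\}
$$

has $\Xi$-measure one, and is therefore dense in $S^{n-1}$. By continuity in its first argument, $\rho$ vanishes on $S\times D$. By continuity in its second, it vanishes on $S\times S^{n-1}$. Lemma 2.3 now shows that every point of $S$ is Clarke stationary. ∎

The convergence defining $D$ is along the whole sequence of iterates. This is why one null set serves for all accumulation points, even if there are uncountably many.

**Remark 3.3.** For an arbitrary $\Xi$, the set $D$ is still dense in $\operatorname{supp}\Xi$. Also, replacing $(d^k,t_k)$ by $(-d^k,-t_k)$ leaves the iterates unchanged. The proof therefore shows that, almost surely, $V^o(x^*;\pm u)\ge0$ for all $x^*\in S$ and $u\in\operatorname{supp}\Xi$. This covers the random coordinate directions discussed in [15, Section 3.4].

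#### 3.2.1 Deterministic case

The same two lemmas give the deterministic theorem of [15], under the condition introduced there.

**Definition 3.4.** The sequence $(d^k)_{k\in\mathbb N}$ is *cyclically dense* if for every $\varepsilon>0$ there is an $N$ such that the $\varepsilon$-balls around any $N$ consecutive terms cover $S^{n-1}$.

**Theorem 3.5** ([15, Theorem 3.9]). *If the directions in (1.2) are cyclically dense, then every point of $S$ is Clarke stationary.*

*Proof.* Let $x^{k_j}\to x^*$, $u\in S^{n-1}$ and $\varepsilon>0$. With $N$ as in Definition 3.4, choose integers $l_j\in[k_j,k_j+N)$ such that $\|d^{l_j}-u\|<\varepsilon$. By (1.3) we have $t_k\to0$, so $x^{l_j}\to x^*$. Since $\rho$ is $1$-Lipschitz, Lemma 3.1 gives

$$
\rho(x^*,u)\le\sqrt2\,|t_{l_j}|+\|x^{l_j}-x^*\|+\varepsilon\longrightarrow\varepsilon .
$$

As $\varepsilon$ is arbitrary, $\rho(x^*,u)=0$, and Lemma 2.3 applies. ∎

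### 3.3 The limit set

For completeness, we recover the form of the result announced in the abstract of [15]. The connectedness argument is classical and goes back to Ostrowski [12]; see also [15, Lemma 3.4].

**Corollary 3.6.** *Suppose also that $V$ is coercive, that is, its sublevel sets are compact. In the setting of Theorem 3.5, and almost surely in that of Theorem 3.2, $S$ is a nonempty, compact, connected set of Clarke stationary points. Moreover, $V$ is constant on $S$ and $\operatorname{dist}(x^k,S)\to0$.*

*Proof.* The iterates stay in the compact set $\{V\le V(x^0)\}$. Hence $S$ is nonempty and compact, and $\operatorname{dist}(x^k,S)\to0$. On $S$, the function $V$ equals the limit of the monotone sequence $V(x^k)$.

Suppose that $S$ is the union of two nonempty compact sets at distance $3r>0$. For all large $k$, we have $\operatorname{dist}(x^k,S)<r$ and $\|x^{k+1}-x^k\|<r$. The iterates then remain within distance $r$ of one of the two sets, so they cannot accumulate on the other. This contradiction shows that $S$ is connected. Stationarity was proved above. ∎

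## 4 Rotated Itoh–Abe methods

The rotated method of [15, Section 4] draws its directions in independent orthonormal blocks. Directions within a block are in general dependent, but one direction from each block is enough.

**Proposition 4.1.** *Suppose that the blocks $(d^{mn},\dots,d^{mn+n-1})$, $m=0,1,\dots$, are independent, and that each $d^{mn}$ has the same distribution $\Xi$ of full support. Then, almost surely, every point of $S$ is Clarke stationary.*

*Proof.* The iterate $x^{mn}$ is independent of $d^{mn}$, so (3.1) holds with both sums restricted to multiples of $n$. The proof of Theorem 3.2 then applies to the accumulation points of $(x^{mn})_{m\in\mathbb N}$. Since $t_k\to0$, these make up all of $S$. ∎

## 5 Conclusion

Every Itoh–Abe update, including one that does not move, places $(x^k,d^k,0)$ within $\sqrt2$ step lengths of the fixed set of failed trials. The distance to that set is continuous however irregular $V$ may be, so it can take the place of the directional derivative in the usual proof for smooth functions. This gives the stochastic and deterministic convergence theorems of [15] in full. Lipschitz continuity of $V$, as opposed to mere continuity, enters only through the displayed inequality in the proof of Lemma 2.3.
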